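# A short proof of the asymptotic optimality of expected Generalized Cross Validation for soft thresholding

Claude

*Autonomous unpublished manuscript*

**keywords:** Noise reduction, wavelets, Generalized Cross Validation, soft thresholding

## Abstract

Generalized Cross Validation (GCV) selects a wavelet threshold without using the noise variance. A theorem of Jansen, Malfait and Bultheel says that the minimizer of the expected GCV has, asymptotically, the smallest possible risk.

We derive this theorem from an identity and an inequality, both valid for every signal and every positive threshold. The setting is soft thresholding of $N$ orthogonal coefficients in Gaussian white noise. The expected GCV is minimized over thresholds bounded away from zero, and a zero count in the denominator of GCV is read as one. Our only condition on the signal is that the minimal risk tends to zero, but more slowly than $1/N$. The hypotheses of the original proof imply this condition.

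An example shows that the statement fails if the observed GCV is minimized in place of its expectation.

## 1 Introduction

A regular signal has few large wavelet coefficients, whereas white noise is spread evenly over all of them. Donoho and Johnstone [3, 4] exploit this by shrinking each coefficient towards zero, by an amount computed from the noise level. When that level is unknown, one can turn to Generalized Cross Validation, which Craven and Wahba [2] developed for splines.

Jansen, Malfait and Bultheel [7] carried the optimality theorem of [2] over to thresholding. They split the risk into bias and variance, and control a cross term numerically. They then compare the variance with the fraction of surviving coefficients. This takes three cases, a second numerical check, expansions of Gaussian tails, and the supposition that the thresholds involved are close to $\sigma\sqrt{2\log N}$. Jansen returns to the subject in [5]. In [6] he extends the result to sparse variable selection, by comparing GCV with Mallows' $C_p$ near the optimal penalty.

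Our argument starts from an idea of Li [8, 9]: for a linear smoother, GCV measures the risk of a related estimator whose influence matrix has trace zero. Xue and collaborators [12] use this idea for non-linear estimators. We add the following observation. On a coefficient that survives the threshold with a given sign, the error of the related estimator is the noise minus a constant, and Gaussian noise cannot concentrate near a constant. The resulting inequality does two jobs. It shows that GCV follows the risk wherever few coefficients survive, and that GCV can be small only where few survive. We therefore need no bias-variance splitting, no cases, no tail expansions, and no hypothesis on the location of the GCV threshold.

Section 2 fixes the notation and the assumption. Section 3 contains the identity and the inequality. Section 4 treats the expectation of a quotient, a step taken without proof in [7], and arrives at the theorem. Section 5 checks that the setting of [7] is covered. Section 6, which is not part of the proof, shows why the theorem must refer to expected values.

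## 2 Notations and problem

After an orthogonal wavelet transform, the data are

$$\boldsymbol w=\boldsymbol v+\boldsymbol\omega\in\mathbb R^N .$$

The vector $\boldsymbol v$ is deterministic and depends on $N$. The $\omega_i$ are independent normal variables with mean zero and variance $\sigma^2$. By rescaling, we take $\sigma=1$ in all proofs. We write $\varphi$ for the standard normal density, and $a\sim b$ if $a/b\to1$.

Soft thresholding at $\delta\in[0,\infty]$ gives $\boldsymbol w_\delta=\boldsymbol w-\boldsymbol c$, where $c_i$ is $w_i$ clipped to the interval $[-\delta,\delta]$. Let $Z=\#\{i:|w_i|\le\delta\}$, and put

$$R(\delta)=\frac1N\|\boldsymbol w_\delta-\boldsymbol v\|^2,\qquad T(\delta)=\frac1N\|\boldsymbol c\|^2,\qquad GCV(\delta)=\frac{T(\delta)}{(\max(Z,1)/N)^2}.$$

This is the GCV function of [7] whenever the latter is defined. Some convention for $Z=0$ is needed, since that event has positive probability and would make the expectation infinite. The expected fraction of surviving coefficients, called $\mu_1$ in [7], is

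$$\mu(\delta)=\frac1N\sum_{i=1}^N\mathrm P(|w_i|>\delta).$$

As in [7, Section 6.2.2], we compare the minimizers of the expected curves:

$$\delta^*\in\arg\min_{0\le\delta\le\infty}\mathrm ER(\delta),\qquad \tilde\delta\in\arg\min_{\delta_0\le\delta\le\infty}\mathrm E\,GCV(\delta).$$

Both curves are continuous by dominated convergence, so minimizers exist. The argument of [7] is restricted to $\delta>0.735\,\sigma$. Here $\delta_0$ is any fixed positive number.

**Assumption 1** *As $N\to\infty$, we have $\mathrm ER(\delta^*)\to0$ and $N\,\mathrm ER(\delta^*)\to\infty$.*

Conditions of this kind are familiar from linear smoothing [9].

## 3 The mean square error and a first approximation of GCV

We begin with the quantity that stands in for $\mathrm E\,GCV$ in [7]:

$$G(\delta)=\frac{\mathrm ET(\delta)}{(1-\mu(\delta))^2},\qquad \delta>0 .$$

### 3.1 Another expression for $G$

**Lemma 1** *For every signal and every $\delta>0$,*

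$$G-1=\frac1N\,\mathrm E\Big\|\boldsymbol\omega-\frac{\boldsymbol c}{1-\mu}\Big\|^2=\frac{\mathrm ER-\mu^2}{(1-\mu)^2}. \tag{1}$$

**Proof:** We use Stein's integration by parts [11]. Since $x\varphi(x)=-\varphi'(x)$,

$$\mathrm E[\omega_ic_i]=\mathrm E[\partial c_i/\partial\omega_i]=\mathrm P(|w_i|\le\delta).$$

Hence $\mathrm E\langle\boldsymbol\omega,\boldsymbol c\rangle=N(1-\mu)$, and the middle expression in (1) expands to $1-2+G$. Likewise, $\boldsymbol w_\delta-\boldsymbol v=\boldsymbol\omega-\boldsymbol c$ gives

$$\mathrm ER=\mathrm ET-1+2\mu=(1-\mu)^2(G-1)+\mu^2. \tag{2}$$

□

### 3.2 The contribution of the surviving coefficients

**Lemma 2** *For every signal and every $\delta>0$,*

$$\mu^{3/2}\le80\,(G-1).$$

**Proof:** By (1), we may take $\delta$ finite. Let $H$ be a half-line of Gaussian measure $p$, and let $M=\sup_H\varphi$. As $\varphi$ vanishes at infinity and has fourth moment 3, Hölder's inequality gives

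$$M\le\int_H|\varphi'(x)|\,\mathrm dx=\int_H|x|\varphi(x)\,\mathrm dx\le3^{1/4}p^{3/4}.$$

For any real $a$, the points of $H$ within distance $p/(4M)$ of $a$ have Gaussian measure at most $p/2$. Therefore

$$\int_H(x-a)^2\varphi(x)\,\mathrm dx\ge\frac p2\Big(\frac p{4M}\Big)^2\ge\frac{p^{3/2}}{32\sqrt3}.$$

Each of the $2N$ events $\{w_i>\delta\}$ and $\{w_i<-\delta\}$ is a half-line for $\omega_i$, on which $c_i/(1-\mu)$ is constant. Their average probability is $\mu/2$. Keeping only these events in the middle expression of (1), and using the convexity of $p^{3/2}$, we find

$$G-1\ge\frac{2(\mu/2)^{3/2}}{32\sqrt3}\ge\frac{\mu^{3/2}}{80}.$$

□

Inserting Lemma 2 in (2) yields

$$(1-\mu)^2\,(G-1)\le\mathrm ER\le(1+80\sqrt\mu)\,(G-1). \tag{3}$$

If one identifies $\mathrm E\,GCV$ with $G$, as in [7], the proof is already complete. Indeed, by (3), a minimizer $\bar\delta$ of $G$ satisfies

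$$1\le\frac{\mathrm ER(\bar\delta)}{\mathrm ER(\delta^*)}\le\frac{1+80\sqrt{\mu(\bar\delta)}}{(1-\mu(\delta^*))^2}.$$

Here $\mu(\delta^*)^2\le\mathrm ER(\delta^*)\to0$ by (1). Hence $G(\bar\delta)\le G(\delta^*)\to1$, and Lemma 2 gives $\mu(\bar\delta)\to0$. The next section runs the same argument for the true expectation.

## 4 Asymptotic behaviour

### 4.1 The expectation of the quotient

**Lemma 3** *Let $\delta>0$ and $m=\mathrm EZ=N(1-\mu)$. Then*

$$\frac{m^2}{(m+1)^2}\le\frac{\mathrm E\,GCV}{G}\le\frac{m^2(m+19)}{(m-1)^3},$$

*where the upper bound requires $m>1$.*

**Proof:** We have to compare

$$\mathrm E\,GCV=N\sum_i\mathrm E\frac{c_i^2}{\max(Z,1)^2}\qquad\text{with}\qquad G=N\sum_i\frac{\mathrm Ec_i^2}{m^2}.$$

Let $Z_i$ be the count $Z$ with index $i$ left out. It is independent of $c_i$, its mean lies in $[m-1,m]$, and

$$\max(Z_i,1)\le\max(Z,1)\le Z_i+1.$$

Jensen's inequality gives $\mathrm E(Z_i+1)^{-2}\ge(m+1)^{-2}$, and the lower bound follows.

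For the upper bound we integrate the generating function, as in [1]. For $z\ge1$ we have $(z+1)(z+2)(z+3)\le z^2(z+23)$. So for all integers $z\ge0$,

$$\frac1{\max(z,1)^2}\le\frac{z+23}{(z+1)(z+2)(z+3)}=\int_0^1(u+10u^2)(1-u)^z\,\mathrm du .$$

Since $Z_i$ is a sum of independent indicators, $\mathrm E(1-u)^{Z_i}\le\mathrm e^{-(m-1)u}$. Extending the integral to $[0,\infty)$, we obtain $\mathrm E\max(Z_i,1)^{-2}\le(m-1)^{-2}+20(m-1)^{-3}$. □

### 4.2 Quality of the GCV threshold

Let Assumption 1 hold, and take any sequence of thresholds with $\mu(\delta)\to0$. Then $G-1\sim\mathrm ER$ by (3), and $\mathrm E\,GCV=G\,(1+O(1/N))$ by Lemma 3. Because $1/N=o(\mathrm ER)$, we conclude that

$$\mu(\delta)\to0\quad\Longrightarrow\quad\mathrm E\,GCV(\delta)-1\sim\mathrm ER(\delta). \tag{4}$$

We check the condition on $\mu$ in three places.

1. *At $\delta^*$.* By (1), $\mu(\delta^*)^2\le\mathrm ER(\delta^*)\to0$. Since $\mu(\delta)\ge\mathrm P(\omega_1>\delta)$, this also gives $\delta^*\to\infty$.

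2. *Near $\delta^*$.* Fix $0<\theta\le1$. For all $\delta\ge\theta\delta^*$, Markov's inequality and (2) give
$$\mu(\delta)\le\frac{\mathrm ET(\delta^*)}{(\theta\delta^*)^2}\le\frac{1+\mathrm ER(\delta^*)}{(\theta\delta^*)^2}\to0 .$$

3. *At $\tilde\delta$.* Eventually $\delta^*\ge\delta_0$, so $\mathrm E\,GCV(\tilde\delta)\le\mathrm E\,GCV(\delta^*)=1+o(1)$. At $\tilde\delta$, the lower bound of Lemma 3 now gives
$$\delta_0^2\,\mu\le\mathrm ET\le(1-\mu+1/N)^2\,(1+o(1)).$$
Thus $1-\mu$ stays away from zero. Dividing by $(1-\mu)^2$ gives $G(\tilde\delta)\le1+o(1)$, and so $\mu(\tilde\delta)\to0$ by Lemma 2.

Applying (4) at both minimizers, we get

$$\mathrm ER(\tilde\delta)\sim\mathrm E\,GCV(\tilde\delta)-1\le\mathrm E\,GCV(\delta^*)-1\sim\mathrm ER(\delta^*).$$

### 4.3 Conclusion

With $\sigma$ restored, the result reads as follows.

**Theorem 1** *In the setting of Section 2 and under Assumption 1, as $N\to\infty$,*

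$$1\le\frac{\mathrm ER(\tilde\delta)}{\mathrm ER(\delta^*)}\to1 .$$

*Moreover, for each fixed $\theta\in(0,1]$, uniformly in $\delta\ge\theta\delta^*$,*

$$\mathrm E\,GCV(\delta)=\sigma^2+(1+o(1))\,\mathrm ER(\delta).$$

These are the two assertions of [7, Theorem 1].

## 5 Signals that satisfy the assumption

The proof in [7] supposes that the number of large coefficients stays bounded, and that the optimal threshold behaves like $\sigma\sqrt{2\log N}$. The second supposition alone, made only for $\delta^*$, is a special case of condition (b) below.

**Lemma 4** *Each of the following conditions implies Assumption 1.*

*(a) For every $\epsilon>0$, only $o(N)$ of the $|v_i|$ exceed $\epsilon$, and $\|\boldsymbol v\|\to\infty$.*

*(b) $\delta^*\to\infty$ and $\delta^*=o(\log N)$.*

**Proof:** Suppose (a). The clipped values of $w_i$ and $\omega_i$ differ by at most $\min(|v_i|,2\delta)$, so

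$$|w_{\delta i}-v_i|\le(|\omega_i|-\delta)_++\min(|v_i|,2\delta).$$

For fixed $\delta$ this gives $\limsup\mathrm ER(\delta)\le2\,\mathrm E(|\omega_1|-\delta)_+^2$, which is arbitrarily small for large $\delta$. Thus $\mathrm ER(\delta^*)\to0$, and $\delta^*\to\infty$ as in Section 4.2. Next, if $\omega_iv_i\le0$, then $|w_{\delta i}-v_i|\ge\min(|v_i|,\delta)$. This event has probability at least $1/2$, so

$$N\,\mathrm ER(\delta^*)\ge\tfrac12\min(\|\boldsymbol v\|,\delta^*)^2\to\infty .$$

We now show that (b) implies (a). As in the study of the minimum risk threshold in [5], we differentiate:

$$\frac{\mathrm d}{\mathrm d\delta}\mathrm E(\omega_i-c_i)^2=2\int_{\delta-|v_i|}^\infty(\delta-x)\varphi(x)\,\mathrm dx+2\int_{\delta+|v_i|}^\infty(\delta-x)\varphi(x)\,\mathrm dx .$$

At $\delta=\delta^*$ these derivatives sum to zero. Substituting $x=\delta\pm u$ and dividing by $4N\varphi(\delta)$ gives

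$$\frac1N\sum_i\int_0^{|v_i|}u\cosh(\delta u)\,\mathrm e^{-u^2/2}\,\mathrm du=\int_0^\infty u\,\mathrm e^{-\delta u-u^2/2}\,\mathrm du\sim\delta^{-2}.$$

For $u\le2\delta$ the integrand on the left is at least $u/2$. Hence $\frac1N\sum_i\min(|v_i|,2\delta)^2\to0$, which gives the first half of (a).

The left side is also at most $\|\boldsymbol v\|^2\mathrm e^{\delta\|\boldsymbol v\|}/N$. If $\|\boldsymbol v\|$ were bounded along a subsequence, we would get $\delta^{-2}\le N^{-1+o(1)}$, contrary to $\delta=o(\log N)$. □

## 6 The minimizer of the observed curve

Section 6.2 of [7] first introduces the two thresholds without expectation signs, although its proof uses the expected curves. One may therefore ask whether Theorem 1 also holds for a random threshold $\hat\delta$ that minimizes $GCV$ itself on $[\delta_0,\infty]$. It does not, even under the hypotheses of [7]. Donoho and Johnstone [4] noted a related weakness of Stein's risk estimate for very sparse signals.

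**Proposition 1** *Let $\sigma=1$ and $\boldsymbol v=(\sqrt N,0,\dots,0)$. Then $\delta^*\sim\sqrt{2\log N}$, but*

$$\liminf_{N\to\infty}\frac{\mathrm E[R(\hat\delta)]}{\mathrm ER(\delta^*)}>1 .$$

**Proof:** Put $L=2\log N$ and $n=\lfloor L^2\rfloor$. Let $x_1>x_2>\cdots$ be the ordered values of $w_2^2,\dots,w_N^2$, and let $\Sigma$ be their sum. Statements about these variables are understood outside an event of vanishing probability.

*The largest noise values.* Let $\Lambda(x)=-\log\mathrm P(\omega_1^2>x)$. The usual bounds on Mills' ratio give $1\le2\Lambda'(x)\le1+1/x$. The $\Lambda(x_j)$ are the order statistics of a standard exponential sample, so $x_k/L\to1$ in probability, uniformly in $k\le3n$. By Rényi's representation [10], the variables $e_j=j(\Lambda(x_j)-\Lambda(x_{j+1}))$ are independent standard exponentials. The mean value theorem gives

$$0\le2e_j-j(x_j-x_{j+1})\le2e_j/x_{3n},\qquad j<3n. \tag{5}$$

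In particular, $x_n-x_{2n}\to2\log2$ in probability.

*The position of $\hat\delta$.* At $\delta=\sqrt{x_k}$ with $k\le3n$, we have $Z=N-k$ and

$$NT=\Sigma+x_k-\sum_{j<k}j(x_j-x_{j+1})=N+O_P(\sqrt N).$$

Hence $N\,GCV=NT+2k+o_P(1)$, uniformly in $k$. With $S_k=\sum_{j<k}(1-e_j)$, it follows from (5) that

$$0\le N\,GCV(\sqrt{x_k})-\Sigma-2S_k\le8L .$$

Let $A$ be the event $S_{3n}<\min_{k\le2n}S_k-4L$. By Donsker's theorem, with $B$ a standard Brownian motion,

$$\mathrm P(A)\to p_0=\mathrm P\Big(B_3<\min_{t\le2}B_t-4\Big)>0 .$$

On $A$, the value of $GCV$ at $\sqrt{x_{3n}}$ is $1+o_P(1)$ and lies below its values at all $\sqrt{x_k}$ with $k\le2n$. Moreover, $GCV$ increases from each $|w_i|$ until just before the next one, and equals $2+o_P(1)$ for $\delta\ge|w_1|$. So $\hat\delta<\sqrt{x_{2n}}$ on $A$.

*The error.* For every $\delta$,

$$NR(\delta)\ge\big(\min(\delta,|w_1|)-|\omega_1|\big)_+^2+n\,(\sqrt{x_n}-\delta)_+^2. \tag{6}$$

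If $\delta\le\sqrt{x_n}-1$, the second term is at least $n\ge2L$. Otherwise the first term is at least $(1-o_P(1))L$. If $\delta<\sqrt{x_{2n}}$, the second term is at least $((\log2)^2-o_P(1))L$. Consequently,

$$N\,\mathrm E[R(\hat\delta)]\ge\big(1+p_0(\log2)^2-o(1)\big)L .$$

On the other hand, $\mathrm E(|\omega_1|-\delta)_+^2\le\mathrm e^{-\delta^2/2}$, so

$$N\,\mathrm ER(\delta^*)\le N\,\mathrm ER(\sqrt L)\le\mathrm E(|\omega_1|+\sqrt L)^2+1\sim L .$$

This proves the strict inequality. Together with (6), the last bound also forces $\delta^*\sim\sqrt L$. □

Replacing the denominator by $\mathrm E[\min_\delta R(\delta)]$ can only increase the ratio.

## 7 Discussion

The optimality theorem comes down to showing that the term $\mu^2$ in (2) is negligible. Lemma 2 does this without looking at the sizes of the clean coefficients, and the same lemma locates the GCV threshold. Lemmas 1 and 2 thus replace the estimates of [7]. Lemma 3 justifies the passage from $G$ to $\mathrm E\,GCV$, and Lemma 4 translates the hypotheses.

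Theorem 1 allows any $o(N)$ number of large coefficients, of arbitrary size. It remains a statement about the expected GCV curve. By Proposition 1, a version for the observed curve would need a stronger assumption on the signal.

## References

[1] M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. *J. Amer. Statist. Assoc.*, 67:429–431, 1972.

[2] P. Craven and G. Wahba. Smoothing noisy data with spline functions. *Numerische Mathematik*, 31:377–403, 1979.

[3] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

[4] D. L. Donoho and I. M. Johnstone. Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.*, 90:1200–1224, 1995.

[5] M. Jansen. *Noise Reduction by Wavelet Thresholding.* Lecture Notes in Statistics, Vol. 161. Springer, 2001.

[6] M. Jansen. Generalized Cross Validation in variable selection with and without shrinkage. *Journal of Statistical Planning and Inference*, 159:90–104, 2015.

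[7] M. Jansen, M. Malfait, and A. Bultheel. Generalized Cross Validation for wavelet thresholding. *Signal Processing*, 56(1):33–44, 1997.

[8] K.-C. Li. From Stein's unbiased risk estimates to the method of generalized cross validation. *Annals of Statistics*, 13(4):1352–1377, 1985.

[9] K.-C. Li. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Annals of Statistics*, 14(3):1101–1112, 1986.

[10] A. Rényi. On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.*, 4:191–231, 1953.

[11] C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

[12] F. Xue, T. Blu, J. Liu, and X. Ai. A novel GCV-based criterion for parameter selection in image deconvolution. In *Proc. IEEE ICASSP*, 2018.
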